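# Shot Cost of Recovering Parameter Identifiability in Projected Quantum Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** One appended nonlinear coordinate can restore the full differential rank of a projected quantum kernel. We ask how many shots are needed before the restored directions rise above sampling noise, as measured by the noise-normalized distance Jacobian of Park, Jeong, Shim and Yoon. Consider their grouped single-layer family on $n$ qubits, with angles in a fixed box, any metric, and $s$ appended Z-diagonal observables estimated by sample averages. With one input, resolving every direction takes $\exp\Theta(\log n+n/s^2)$ shots. One coordinate therefore gives full rank, while polynomial cost needs order $\sqrt{n/\log n}$ coordinates. With any fixed number $d\ge2$ of inputs in balanced groups, one coordinate has polynomial cost. The lower bound extends to Pauli-rotation circuits of any depth whose $n$ data gates suffer constant dephasing. With $K$ angles and a coefficient Gram matrix of rank $\varrho$, sample averages from $T$ shots resolve only $O(\varrho\,[n\log(KT)]^{d/2})$ directions, and this order is attained. Finally, in the one-input family, product estimation needs only $O(n^7)$ shots for a one-coordinate design tuned to the operating point. The choice of estimator can thus change the cost of the same kernel exponentially.

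## 1 Introduction

A projected quantum kernel compares inputs through distances between vectors of expectation values [2]. Park, Jeong, Shim and Yoon [1] showed that these distances can miss parameter directions that change the features. In their four-qubit example no metric reaches rank four, but one appended product of local means does. Their finite-shot experiments add two observations. The smallest design of full rank had lower median sensitivity than the larger designs tested. Multiplying local sample means, instead of averaging parities, lowered the variance of their reported contrasts by about 10 to 17 percent.

Those experiments compare a few designs at one size. They leave open whether a better choice of coordinate, metric or input pairs makes a minimal design cheap, and how large the effect of the estimator can be. We answer both questions. Throughout, the number $d$ of inputs is fixed, and the *resolved dimension* is the number of singular values of the noise-normalized Jacobian of [1] that are at least one.

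**A ceiling on resolved dimension.** With $n$ data gates, the algebraic bound of [1, Corollary 4] permits differential rank of order $\varrho n^d$, where $\varrho$ is the rank of the coefficient Gram matrix. Theorem 3 replaces $n^d$ by its square root, up to a logarithmic factor in the shot count. It concerns estimation by sample averages. It applies to the ideal grouped family of [1] with Z-diagonal readout, and to circuits of any depth and readout with constant dephasing at their data gates.

**Matching designs.** Theorem 4 determines the logarithm of the optimal shot cost in the grouped family, up to a constant factor. The lower bound holds even if the design is tuned to the true parameter. The upper bound uses one design and the identity metric on the whole box $[\pi/6,\pi/3]^n$, and its kernel is injective on that box.

**Separating the estimators.** Theorem 9 gives a one-input kernel, tuned to a prescribed parameter point, that is resolved there with polynomially many shots by product estimation and only with exponentially many by direct estimation. Table 1 collects these costs.

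| Inputs | Estimator | Appended coordinates | Least total shots |
|---|---|---|---|
| $1$ | direct | $1$ | $e^{\Theta(n)}$ |
| $1$ | direct | $s$ | $e^{\Theta(\log n+n/s^2)}$ |
| fixed $d\ge2$ | direct | $1$ | $n^{\Theta(1)}$ |
| $1$ | product, design tuned to $\theta$ | $1$ | $O(n^7)$ |

*Table 1. Cost of resolving all $n$ angles of the balanced grouped family, with Z-diagonal appended observables and $\theta\in[\pi/6,\pi/3]^n$.*

**Relation to prior work.** Exponential concentration gives shot lower bounds when kernel values become nearly constant [3]. Our obstruction also applies when they vary by a constant amount. Resolvable expressive capacity counts the functions of the input that survive sampling noise [4]. Recent work studies the shot bias of effective-dimension estimates [5] and the effect of gate noise on Jacobian spectra [6]. Fourier expansions [7] give exact ceilings on Jacobian rank [8], and random re-uploading circuits concentrate on frequencies of order $\sqrt n$ [9]. We count parameter directions of a kernel and optimize over designs. We know of no earlier tradeoff between appended coordinates and shots.

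Several ingredients have precedents. The scale $\sqrt{n\log T}$ occurs in learning binomial mixtures [10], and Proposition 4.2 there is a close relative of our Lemma 5 for identical biases. Writing a noisy gate as a classical mixture is standard in quantum metrology [11]. Complex-analytic limits on methods that use only means appear in trace reconstruction [12]. Our construction follows the pattern of random embedding arguments [13], and Proposition 8 uses the Borsuk–Ulam method from nonlinear approximation [14].

**Scope.** The lower bounds concern the mean and sampling error of feature distances. They do not restrict inference from raw measurement outcomes. Appended coordinates are expectations of observables, so in the grouped family they are multilinear in the local means.

## 2 Kernel specification and resolved dimension

Inputs lie in $D=(-1,1)^d$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $d$. Unmarked vector norms are Euclidean.

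A circuit acts on a fixed initial state. It consists, in any order, of fixed channels, $K$ Pauli rotations with independent trainable angles $\theta_q$, and $n$ *data gates* $e^{-ix_jP/2}$, each with its own Pauli word $P$ and input index $j$. For a Hermitian $O$, write
$$\mu_O(\theta,x)=\operatorname{Tr}[\rho_\theta(x)O],$$
and let $\operatorname{sd}_{\theta,x}(O)$ be the standard deviation of $O$ in this state. The function $\mu_O$ is a trigonometric polynomial of degree at most $n$ in each input, so it extends to $\mathbb C^d$.

Given observables $O_k$ and a metric $M\succ0$, define
$$F_\theta(x)_k=\mu_{O_k}(\theta,x),\qquad \delta=F_\theta(x)-F_\theta(x'),\qquad \mathcal D_\theta(x,x')=\delta^TM\delta .$$
The kernel is $e^{-\gamma\mathcal D_\theta}$ with fixed $\gamma>0$. Let $\varrho$ be the dimension of the span of all differences $\delta$ at $\theta$. This is the rank of the coefficient Gram matrix of [1].

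### 2.1 Schedules and sensitivity

A *schedule* is a finite list of input pairs $(x_i,x_i')$ with positive integers $N_i$. Each input of pair $i$ receives two fresh batches of $N_i$ shots, for a total of $T=4\sum_iN_i$. The batches give independent unbiased estimates $\hat\delta_1,\hat\delta_2$ of $\delta$, each with covariance $S_i$. The split-shot estimate $\hat\delta_1^TM\hat\delta_2$ is unbiased and has variance [1]
$$\nu_i=2\delta^TMS_iM\delta+\operatorname{Tr}(MS_iMS_i).\tag{1}$$

Let $J$ have rows $\nabla_\theta\mathcal D_\theta(x_i,x_i')$, and set
$$W=\operatorname{diag}(\nu_i^{-1/2})\,J .$$
Up to a constant factor, this is the sensitivity matrix of [1, Sec. 7] on the full parameter space. For a unit vector $v$, the norm $\|Wv\|$ is the best first-order signal-to-noise ratio of a linear combination of the distance estimates, per unit displacement along $v$. In the models below, a row with $\nu_i=0$ also has zero derivative and is omitted.

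The *resolved dimension* $r_T(\theta)$ is the number of singular values of $W$ that are at least one.

Put $O_\alpha=\sum_k\alpha_kO_k$. We call estimation *direct* if a batch of $N$ shots satisfies
$$\operatorname{Var}\bigl(\alpha^T\hat F(x)\bigr)\ge \operatorname{sd}_{\theta,x}(O_\alpha)^2/N\quad\text{for all }\alpha.\tag{2}$$
Sample averages of jointly measured observables give equality. Splitting a batch among several bases preserves (2). Indeed, if $O_\alpha=\sum_bO^{(b)}$ and basis $b$ receives $N_b$ shots, then
$$\sum_b\frac{\operatorname{sd}(O^{(b)})^2}{N_b}\ge\frac1N\Bigl(\sum_b\operatorname{sd}(O^{(b)})\Bigr)^2\ge\frac{\operatorname{sd}(O_\alpha)^2}{N}.$$

### 2.2 The grouped family

Partition $K\ge n$ qubits into groups $Q_0,\dots,Q_d$, with $|Q_0|=K-n$ and $|Q_j|\ge\lfloor n/d\rfloor$ for $j\ge1$. Start from $|+\rangle^{\otimes K}$ and apply $R_z(x_j)$ to each qubit of $Q_j$, $j\ge1$. Then apply $R_y(\theta_q)$ to every qubit, followed by any fixed diagonal unitary. Take $\theta\in\Theta=[\pi/6,\pi/3]^K$.

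For $K=n$ this is the grouped single-layer family of [1, Sec. 5] with balanced groups. Its member $n=4$, $d=2$ is the Hubregtsen example of that paper. The data-free group $Q_0$ lets us vary $K$ and $n$ separately.

The outcomes $z_q\in\{\pm1\}$ of the observables $-Z_q$ are independent, with means
$$f_q=a_qu_j\quad(q\in Q_j),\qquad a_q=\sin\theta_q\in[\tfrac12,\tfrac{\sqrt3}2],\qquad u_j=\cos x_j,\quad u_0=1 .$$
Each $u_j$ with $j\ge1$ can take every value in $I=[3/5,4/5]$.

A *design with $s$ appended coordinates* consists of these $K$ observables, $s$ further real functions of $z$, and any metric $M\succ0$. The mean of a function of $z$ is a multilinear polynomial $g(f)$, and every multilinear polynomial occurs. The direct estimator averages $g(z)$ over a batch. The *product estimator* of [1] evaluates $g$ at the vector of local sample means, and is unbiased by independence. Differences of the local means span $d$ dimensions, so
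$$\varrho\le s+d .\tag{3}$$

## 3 A ceiling on resolved dimension

We say that a circuit and its readout have *Gaussian growth* at $\theta$, with constants $B,\beta\ge1$, if
$$|\partial_v\mu_O(\theta,y)|\le B\operatorname{sd}_{\theta,x}(O)\,e^{\beta n\|y-x\|_\infty^2}.\tag{4}$$
This is required for every $O=O_\alpha$, every unit parameter direction $v$, every $x\in D$, and every $y\in\mathbb C^d$ with $\|y-x\|_\infty\le1$. Thus the noise at one input controls the signal at nearby complex inputs.

**Proposition 1 (Two sources of Gaussian growth).**

(i) *Suppose that each data gate $e^{-ix_jP/2}$ is followed by the channel $\rho\mapsto(1-\epsilon)\rho+\epsilon P\rho P$, with $0<\epsilon<1/2$. Then (4) holds for every readout and every $\theta$, with $B=\sqrt K$ and $\beta=1/\epsilon$.*

(ii) *In the ideal grouped family, (4) holds for every Z-diagonal readout and every $\theta\in\Theta$, with $B=2e^4$ and $\beta=8$. For the same $O,x,y$,*
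$$|\mu_O(\theta,y)-\mu_O(\theta,x)|\le\operatorname{sd}_{\theta,x}(O)\,e^{4n\|y-x\|_\infty^2}.\tag{5}$$

*Proof.* (i) Subtract a constant from $O$ so that its mean at $(\theta,x)$ is zero. The dephasing is equivalent to adding an independent $N(0,\varsigma^2)$ variable $\xi_k$ to the angle of each data gate $k$, where $e^{-\varsigma^2/2}=1-2\epsilon$. In particular $\varsigma^2\ge4\epsilon$.

Fix $\xi$, purify the initial state and the other channels, and let $\psi$ be the output vector at input $x$. Since $\|\partial_v\psi\|\le\|v\|_1/2$,
$$|\partial_v\langle O\rangle_\xi|\le2\|\partial_v\psi\|\,\|O\psi\|\le\sqrt K\,\langle O^2\rangle_\xi^{1/2}.$$

Let $\Delta_k=y_j-x_j$ when gate $k$ carries input $j$, and put
$$\Lambda=\exp\Bigl[\varsigma^{-2}\sum_k(\xi_k\Delta_k-\Delta_k^2/2)\Bigr].$$
Then $\partial_v\mu_O(\theta,y)=\mathbb E[\Lambda\,\partial_v\langle O\rangle_\xi]$. This holds for real $y$ by a change of Gaussian measure, and for complex $y$ by analyticity. We have
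$$\mathbb E|\Lambda|^2=\exp\Bigl(\varsigma^{-2}\sum_k|\Delta_k|^2\Bigr),\qquad \mathbb E\langle O^2\rangle_\xi=\operatorname{sd}_{\theta,x}(O)^2 .$$
Cauchy–Schwarz gives (4).

(ii) Let $g$ be the multilinear polynomial of $O$, and let $f=f_\theta(x)$. The products $\prod_{q\in A}(z_q-f_q)/\sqrt{1-f_q^2}$, over subsets $A$ of the qubits, form an orthonormal basis for the outcome distribution. Expand $g$ in this basis and apply Cauchy–Schwarz. Since $1-f_q^2\ge1/4$, every $\zeta\in\mathbb C^K$ satisfies
$$|g(\zeta)-g(f)|\le\operatorname{sd}_{\theta,x}(O)\prod_q\bigl(1+4|\zeta_q-f_q|^2\bigr)^{1/2}\le\operatorname{sd}_{\theta,x}(O)\,e^{2\|\zeta-f\|^2}.$$

Sine and cosine are bounded by $\cosh1$ within distance one of the real axis. Hence $\|f_\theta(y)-f\|^2\le2n\|y-x\|_\infty^2$ and $\|\partial_vf_\theta(y)\|\le2$. The first bound gives (5). Apply Cauchy's estimate to $g-g(f)$ on a circle of radius one about $f_\theta(y)$, in the direction of $\partial_vf_\theta(y)$. This bounds the left side of (4) by $2\operatorname{sd}_{\theta,x}(O)\,e^{4\|f_\theta(y)-f\|^2+4}$, as required. ∎

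**Lemma 2 (Vanishing on a grid).** *For each integer $1\le p\le\beta n$ there is a set $\Gamma\subset[-2,2]^d$ of at most $C(\beta np)^{d/2}$ points with the following property. Suppose that an entire function $\phi$ vanishes on $\Gamma$, that $x\in D$, and that for some constants $\phi_0,A$,*
$$|\phi(y)-\phi_0|\le Ae^{\beta n\|y-x\|_\infty^2}\quad\text{whenever }\|y-x\|_\infty\le1 .$$
*Then $|\phi(x)|\le dAe^{-p}$.*

*Proof.* Put $R=\sqrt{p/(\beta n)}\le1$, $h=2^{-d-3}R/p$, and $\Gamma=(h\mathbb Z)^d\cap[-2,2]^d$. This set has the stated size. On the polydisc of radius $R$ about $x$ we have $|\phi-\phi_0|\le Ae^p$.

In coordinate $j$ choose consecutive lattice nodes $t_1<\dots<t_p$ with $t_1\le x_j<t_1+h$. They lie within $ph$ of $x_j$, hence in $[-2,2]$. Let $\mathcal I_j$ denote Lagrange interpolation at these nodes. At $x_j$ the $i$th Lagrange polynomial has modulus at most $\binom{p-1}{i-1}$, so these moduli sum to at most $2^p$.

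For a holomorphic function $\varphi$ of one variable, the interpolation error at $x_j$ is
$$\frac1{2\pi i}\oint_{|\zeta-x_j|=R}\frac{\varphi(\zeta)}{\zeta-x_j}\prod_{k=1}^p\frac{x_j-t_k}{\zeta-t_k}\,d\zeta .$$
Its modulus is at most $(2^{d+3}-1)^{-p}\max|\varphi|$. Apply the identity
$$1-\mathcal I_1\cdots\mathcal I_d=\sum_j\mathcal I_1\cdots\mathcal I_{j-1}(1-\mathcal I_j)$$
to $\phi-\phi_0$ and evaluate at $x$. The left side equals $\phi(x)$, because $\phi$ vanishes at the nodes and constants are reproduced. Therefore
$$|\phi(x)|\le d\Bigl(\frac{2^{d-1}}{2^{d+3}-1}\Bigr)^pAe^p\le d\,15^{-p}Ae^p\le dAe^{-p}.\qquad∎$$

**Theorem 3 (Ceiling on resolved dimension).** *Assume Gaussian growth at $\theta$ and direct estimation. For every metric, every schedule and every integer $p\ge1$, at most $C\varrho(\beta np)^{d/2}$ singular values of $W$ exceed $dB\sqrt T\,e^{-p}$. Consequently*
$$r_T(\theta)\le C\varrho\,\bigl[\beta n\log(BT)\bigr]^{d/2}.\tag{6}$$

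*Proof.* For any pair, put $\alpha=M\delta$ and hold this vector fixed. Then
$$\partial_v\mathcal D_\theta(x,x')=2\bigl[\partial_v\mu_{O_\alpha}(\theta,x)-\partial_v\mu_{O_\alpha}(\theta,x')\bigr].\tag{7}$$
As the pair varies, the observables $O_\alpha$ stay in one space $\mathcal V$ of dimension at most $\varrho$.

If $p\le\beta n$, take $\Gamma$ from Lemma 2. Otherwise take a product grid of $(2n+1)^d$ points in $D$, on which no nonzero trigonometric polynomial of degree at most $n$ in each input vanishes. In both cases $|\Gamma|\le C(\beta np)^{d/2}$. The conditions
$$\partial_v\mu_O(\theta,y)=0\qquad(O\in\mathcal V,\ y\in\Gamma)$$
define a subspace of directions of codimension at most $\varrho|\Gamma|$.

Let $v$ be a unit vector in this subspace and put $\tau=dBe^{-p}$. By (4) and Lemma 2, or by identical vanishing when $p>\beta n$,
$$|\partial_v\mu_O(\theta,x)|\le\tau\operatorname{sd}_{\theta,x}(O)\qquad(O\in\mathcal V,\ x\in D).$$
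Equations (7), (1) and (2) now give
$$(Jv)_i^2\le8\tau^2\bigl[\operatorname{sd}_{\theta,x_i}(O_\alpha)^2+\operatorname{sd}_{\theta,x_i'}(O_\alpha)^2\bigr]\le4\tau^2N_i\nu_i .$$
Thus $\|Wv\|^2\le\tau^2T$. The min–max principle proves the first claim, and the choice $p=\lfloor\log(dB\sqrt T)\rfloor+1$ proves (6). ∎

The argument needs no bound on the norms of the observables, the condition number of the metric, or the number of pairs.

## 4 The shot cost of recovery

**Theorem 4 (Tradeoff between coordinates and shots).** *Consider the ideal grouped family with direct estimation. Let $n$ be sufficiently large in terms of $d$, let $n\le K\le n^d$ and $s\ge1$, and put*
$$E=\log K+\frac{(K/s)^{2/d}}{n}.$$

(i) *If a design with at most $s$ appended coordinates and a schedule have $r_T(\theta)=K$ at some $\theta\in\Theta$, then $T\ge e^{cE}$.*

(ii) *Suppose that $K=n$ or $K/s\le cn^d$. There are a design with at most $s$ appended coordinates and the identity metric, and a schedule with $T\le e^{CE}$, for which sample averages give $r_T(\theta)=K$ at every $\theta\in\Theta$. Moreover,*
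$$\max_i|\mathcal D_\theta(x_i,x_i')-\mathcal D_\eta(x_i,x_i')|\ge e^{-CE}\|\theta-\eta\|\qquad(\theta,\eta\in\Theta).\tag{8}$$

*Proof of (i).* Proposition 1(ii), Theorem 3 and (3) give $K\le Cs(n\log T)^{d/2}$. Also $T\ge4K$, because $W$ needs at least $K$ rows. Together these bounds give $\log T\ge cE$. ∎

Part (ii) needs one design that works for all values of the unknown biases $a_q$. We first build a small dictionary whose span can isolate an input for every $a$. The appended observables will be random elements of such a span.

### 4.1 Observables that isolate an input

**Lemma 5 (Input selection with unequal biases).** *Let $m,p$ be positive integers with $\log m\le p\le m/320^2$. There are a set $U\subset I$ with $\sqrt{mp}/640\le|U|\le m$, and a family $\mathcal A$ of $e^{O(p)}$ functions $\{\pm1\}^m\to[-1,1]$, with the following property.*

*For each $a\in[1/2,1]^m$ and $u\in U$, some linear combination $\chi_u^a$ of $\mathcal A$, with coefficients of $\ell_1$ norm $e^{O(p)}$, satisfies*
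$$\mathbb E_{au'}\,\chi_u^a=\mathbf 1[u'=u]\qquad(u'\in U).$$
*Here $\mathbb E_{au'}$ refers to independent signs with means $a_qu'$.*

*Proof.* Put $w=\lfloor m/(2p)\rfloor$ and $\ell=w^{-1/2}$, so that $\ell\le2\sqrt{p/m}\le1/160$. Split the coordinates into blocks $B_1,\dots,B_p$ of size $w$ and a remainder $R$. Then $|R|\ell^2\ge p$. Let $U$ consist of the points
$$u_{k,j}=\frac35+32k\ell+\frac{j\ell}p,\qquad0\le k<\Bigl\lfloor\frac1{160\ell}\Bigr\rfloor,\quad1\le j\le p .$$
It lies in $I$ and has the stated size. We call the points with a common $k$ a cluster.

Define
$$\omega_l(z)=e^{-1/2}\prod_{q\in B_l}(1+i\ell z_q),$$
which has modulus at most one. Its mean at $au$, for $u\in I$, has modulus at least $e^{-1/2}$ and argument
$$\psi_l(u)=\sum_{q\in B_l}\arctan(\ell a_qu),\qquad\frac1{4\ell}\le\psi_l'(u)\le\frac1\ell .$$
Let $\mathcal A$ consist of all products of an indicator of a value of $\sum_{q\in R}z_q$ with one of $1,\operatorname{Re}\omega_l,\operatorname{Im}\omega_l$ for each $l$. It has at most $(m+1)3^p$ elements and does not depend on $a$.

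Write $\bar z,\bar a$ for averages over $R$. For $u=u_{k,j}$, set
$$\phi_u(z)=\mathbf 1\bigl[|\bar z-\bar au|\le4\ell\bigr]\prod_{l\ne j}\operatorname{Im}\bigl(e^{-i\psi_l(u_{k,l})}\omega_l(z)\bigr).$$
This is a combination of $\mathcal A$ with coefficient norm at most $(m+1)2^p$. Its factors are independent and bounded by one. We estimate the matrix $A_{uu'}=\mathbb E_{au'}\phi_u$.

- If $u'=u_{k,l}$ with $l\ne j$, factor $l$ has mean zero. Hence $A_{uu'}=0$.
- If $u'$ lies in another cluster, then $|\bar a(u'-u)|\ge31\ell/2$. Hoeffding's inequality gives $|A_{uu'}|\le2e^{-8p}$.
- If $u'=u$, the indicator has mean at least $1-2e^{-8p}\ge1/2$. The number $|\psi_l(u)-\psi_l(u_{k,l})|$ lies between $|l-j|/(4p)$ and $1$, so the mean of factor $l$ has modulus at least $|l-j|/(9p)$.

Since $(j-1)!\,(p-j)!\ge(p-1)!/2^{p-1}\ge(p/2e)^{p-1}$, the last case gives
$$|A_{uu}|\ge\tfrac12(18e)^{-(p-1)}\ge e^{-4p}.$$
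As $|U|\le e^p$, the off-diagonal moduli in each row sum to at most $2e^{-7p}\le e^{-4p}/2$. Therefore $A$ is invertible, and each row of $A^{-1}$ has $\ell_1$ norm at most $2e^{4p}$. Take $\chi_u^a=\sum_{u'}(A^{-1})_{uu'}\phi_{u'}$. ∎

### 4.2 Anticoncentration of distance changes

The next estimate shows that distances among $L$ random points of $\mathbb R^s$ impose order $sL$ effective constraints on a perturbation.

**Lemma 6 (Bilinear small-ball bound).** *Let $L\ge4s$, and let $Y_i,V_i$, $1\le i<L$, be independent standard Gaussian vectors in $\mathbb R^s$. For any real numbers $c_{il}$ and any $0<\tau\le1/9$,*
$$\Pr\bigl[\,|\langle Y_i,V_l\rangle+\langle Y_l,V_i\rangle-c_{il}|\le\tau\text{ for all }i<l\,\bigr]\le(9\tau)^{sL/16}.$$

*Proof.* Put $k=\lceil s/2\rceil$. The indices contain at least $L/(4k)$ disjoint blocks of size $2k$. Keep only the constraints within blocks, so that different blocks are independent.

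In one block, condition on all the $Y$ vectors and on the first $k$ of the $V$ vectors. Let $\Omega$ be the $k$-dimensional volume spanned by the first $k$ vectors $Y_i$. For each of the other $k$ indices $l$, the vector $(\langle Y_i,V_l\rangle)_{i\le k}$ has density at most $(2\pi)^{-k/2}/\Omega$. It lies in a prescribed cube of side $2\tau$ with probability at most
$$\min(1,\tau^k/\Omega)\le(\tau^k/\Omega)^{1/2}.$$
These $k$ events are conditionally independent. The block therefore has probability at most $\tau^{k^2/2}\,\mathbb E\,\Omega^{-k/2}$.

By Gram–Schmidt, $\Omega$ is a product of $k$ independent chi variables, each with at least $s-k+1\ge k$ degrees of freedom. The moment of order $-k/2$ of each is at most
$$1+(2\pi)^{-k/2}\int_{y\in\mathbb R^k,\ \|y\|\le1}\|y\|^{-k/2}\,dy\le3 .$$
Each block thus has probability at most $3^k\tau^{k^2/2}\le(9\tau)^{k^2/2}$. Multiplying over the blocks proves the claim. ∎

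### 4.3 A design for the whole parameter box

*Proof of Theorem 4(ii).* We use $a$ and $u$ as coordinates. The map $\theta\mapsto a$ changes distances by a factor between $1/2$ and $1$.

It suffices to prove (8) with $e^{O(E)}$ pairs and with appended observables bounded by $e^{O(E)}$. Indeed, letting $\eta\to\theta$ then gives $\|Jv\|\ge e^{-O(E)}\|v\|$ in the interior of $\Theta$, and on its boundary by continuity. With $N_i=N$, Eq. (1) gives $0<\nu_i\le e^{O(E)}/N$. Some $N=e^{O(E)}$ therefore resolves all $K$ directions.

Steps 1–4 treat the case $K/s\le cn^d$. For $K=n$ and large $n$, the only remaining case is $d=1$ with $s$ bounded, which Step 5 treats.

**Step 1: the random design.** We may assume $s\le\sqrt K$. Replacing a larger $s$ by $\lfloor\sqrt K\rfloor$ increases $E$ by at most a constant and keeps $K/s\le2n^{d/2}\le cn^d$. Put
$$m=\lfloor n/d\rfloor-2,\qquad p=\bigl\lceil\log K+640^2(96K/s)^{2/d}/m\bigr\rceil=O(E).$$
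Lemma 5 applies when $c$ is small and $n$ is large. The grid $U^d$ has $L$ points, where
$$sL\ge96K,\qquad L\ge4s .\tag{9}$$
All of $K,s,L$ are $e^{O(p)}$. The schedule consists of all pairs from $(U\cup\{3/5,4/5\})^d$.

For each pair of qubits $\{q,r\}$, choose a register of $m$ qubits in each set $Q_j\setminus\{q,r\}$, $j\ge1$. Form all products of one element of $\mathcal A$ on each of these $d$ registers with one of $1,z_q,z_r$. Let $\mathcal B$ be the list of these functions over all pairs $\{q,r\}$, so $|\mathcal B|=e^{O(p)}$. Let $\Phi(a,u)$ be the vector of their means. Each entry is multilinear in $a$ and bounded by one on $[-1,1]^K$, so its partial derivatives in $a$ are also bounded by one.

Let $\Xi$ be an $s\times|\mathcal B|$ matrix of independent standard Gaussians, and put $g=\Xi\Phi$. The event
$$\mathcal E=\{\|\Xi\|_F^2\le2s|\mathcal B|\}$$
has probability at least $1/2$. On $\mathcal E$, a deterministic number $1\le H=e^{O(p)}$ bounds the norms of $g$, of its first two derivatives in $a$, and of its single-shot values. We append the $s$ coordinates of $\lambda g$, where $\lambda=1/(20H)$.

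For distinct parameter points $a,b$, put $t=\|b-a\|$, $v=(b-a)/t$, and
$$Y_u=g(a,u)+g(b,u),\qquad V_u=\frac{g(b,u)-g(a,u)}t,\qquad \kappa_j=\sum_{q\in Q_j}(a_q+b_q)v_q .$$
The normalized change of squared distance is
$$\Psi(u,u')=\frac{\mathcal D_b-\mathcal D_a}{t}=\sum_{j=1}^d\kappa_j(u_j-u_j')^2+\lambda^2\langle Y_u-Y_{u'},V_u-V_{u'}\rangle .\tag{10}$$
On $\mathcal E$ the last term has modulus at most $8\lambda^2H^2=1/50$.

Call $(a,b)$ *radial* if $|\kappa_j|\ge1$ for some $j\ge1$. In that case take a scheduled pair that differs by $1/5$ in coordinate $j$ and agrees elsewhere. It has $|\Psi|\ge1/25-1/50=1/50$. Only nonradial $(a,b)$ remain.

**Step 2: a joint density bound.** Fix a nonradial $(a,b)$. We claim that for some $\{q,r\}$ there is a combination $\pi$ of $1,z_q,z_r$, with coefficients of modulus at most one, such that
$$\mathbb E_{a,u}\pi=0,\qquad|\mathbb E_{b,u}\pi|\ge t/(2K)\qquad(u\in I^d).$$

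Choose a group with $\sum_{q\in Q_j}v_q^2\ge1/(d+1)$. If $j=0$, take $\pi=z_q-a_q$ for the $q\in Q_0$ with largest $|v_q|$, and any $r\ne q$. If $j\ge1$, Lagrange's identity for $a+b=2a+tv$ and $v$ gives
$$4\sum_{\substack{q<r\\ q,r\in Q_j}}(a_rv_q-a_qv_r)^2=\sum_{q\in Q_j}(a_q+b_q)^2\sum_{q\in Q_j}v_q^2-\kappa_j^2\ge\frac{|Q_j|}{d+1}-1\ge4 .$$
Hence $|a_rv_q-a_qv_r|\ge1/K$ for some pair. Take $\pi=a_rz_q-a_qz_r$, whose mean at $(b,u)$ is $t(a_rv_q-a_qv_r)u_j$. This proves the claim.

Consider the linear map $\mathcal L$ that sends the coefficients of a combination $\phi$ of $\mathcal B$ to
$$\Bigl((\mathbb E_{a,u}\phi)_{u\in U^d},\ \bigl(t^{-1}[\mathbb E_{b,u}\phi-\mathbb E_{a,u}\phi]\bigr)_{u\in U^d}\Bigr)\in\mathbb R^{2L}.$$
Let $\chi_u^a$ now denote the product of the functions of Lemma 5 over the $d$ registers of $\{q,r\}$, and let $\mathbf e_u$ be a coordinate vector. Then $\mathcal L\chi_u^a$ has first component $\mathbf e_u$ and a second component of norm $e^{O(p)}$. Since $\pi$ is independent of the registers, $\mathcal L(\pi\chi_u^b)$ is $(0,\mathbf e_u)$ times a number of modulus at least $1/(2K)$.

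It follows that $\mathcal L$ has a right inverse of norm $e^{O(p)}$, so all eigenvalues of $\mathcal L\mathcal L^T$ are at least $e^{-O(p)}$. Applying $\mathcal L$ to the rows of $\Xi$ shows that the Gaussian vector $(g(a,u),V_u)_{u\in U^d}$ has density at most $e^{O(psL)}$. The same bound holds for $(Y_u,V_u)_{u\in U^d}$, because $Y_u=2g(a,u)+tV_u$.

**Step 3: one pair of parameter points.** Number the grid points $0,\dots,L-1$. Pass to the coordinates $Y_0,V_0$ and
$$\tilde Y_i=Y_i-Y_0,\qquad\tilde V_i=V_i-V_0\qquad(1\le i<L).$$
This change preserves volume. On $\mathcal E$ all coordinates lie in $[-4H,4H]$. On that cube their density is at most $e^{O(psL)}$ times the density of independent $N(0,H^2)$ variables.

Suppose that $|\Psi|\le\lambda^2\tau$ for all grid pairs, where $\tau\le1/27$. Apply (10) to the pairs $(i,0)$, $(l,0)$ and $(i,l)$. It follows that $\langle\tilde Y_i,\tilde V_l\rangle+\langle\tilde Y_l,\tilde V_i\rangle$ is within $3\tau$ of a number that does not depend on $\Xi$. Rescaling by $H\ge1$ and using Lemma 6, we obtain
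$$\Pr\bigl[\mathcal E\text{ and }\max|\Psi|\le\lambda^2\tau\bigr]\le e^{O(psL)}\,\tau^{sL/16}.\tag{11}$$

**Step 4: all pairs of parameter points.** We have
$$\Psi=\int_0^1v\cdot\nabla\mathcal D_{(1-\vartheta)a+\vartheta b}\,d\vartheta .$$
On $\mathcal E$ this expression is Lipschitz in the triple $(a,b,v)$, with a deterministic constant $e^{O(p)}$. Partition $[-1,1]^{3K}$ into $(e^{O(p)}/\tau)^{3K}$ cells, so small that $\Psi$ varies by at most $\lambda^2\tau/2$ among the triples in one cell. From each cell containing the triple of a nonradial pair, select one such triple. The selection does not depend on $\Xi$.

By (9), $3K\le sL/32$. The union of the events (11) over the selected triples therefore has probability at most
$$\bigl(e^{O(p)}\tau^{1/32}\bigr)^{sL}.$$
This is below $1/4$ for some $\tau=e^{-O(p)}$. With probability at least $1/4$, the event $\mathcal E$ holds and every nonradial pair has $\max|\Psi|\ge\lambda^2\tau/2$. Together with Step 1, this proves (8).

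**Step 5: one input and bounded $s$.** Here $K=n$ and $E=\Theta(n)$. Append the single coordinate
$$g=f_1+f_1f_2+\dots+f_1f_2\cdots f_n .$$
Its single-shot values are at most $n$ in modulus. With $h_k=a_1\cdots a_k$,
$$\mathcal D_a(u,u')=\|a\|^2(u-u')^2+\Bigl(\sum_{k=1}^nh_k(u^k-u'^k)\Bigr)^2 .$$
For $1\le k\le n$, the coefficient of $u^ku'^n$ is $-2\sigma_k$, where $\sigma_k=h_kh_n\in[4^{-n},1]$. The formulas $a_1=\sigma_1/\sqrt{\sigma_n}$ and $a_k=\sigma_k/\sigma_{k-1}$, $k\ge2$, recover $a$ with Lipschitz constant $e^{O(n)}$.

Schedule all pairs from $2n+1$ equally spaced points that include the endpoints of $I$. For $0\le i\le2n$, the coefficients of the $i$th Lagrange polynomial have $\ell_1$ norm at most
$$\frac{(20n)^{2n}}{i!\,(2n-i)!}=e^{O(n)}.$$
Since $\mathcal D_a$ has degree at most $2n$ in each variable, its coefficients are $e^{O(n)}$-Lipschitz functions of the scheduled values. This proves (8). ∎

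**Corollary 7 (Threshold for polynomial cost).** *Consider the ideal grouped family with $K=n$ and direct estimation.*

(i) *For $d=1$, the least number of shots that resolves all directions with $s\ge1$ appended coordinates is $\exp\Theta(\log n+n/s^2)$. It is polynomial in $n$ exactly when $s=\Omega(\sqrt{n/\log n})$.*

(ii) *For each fixed $d\ge2$, one appended coordinate has polynomial cost.*

*Both statements hold whether resolution is required at one prescribed point of $\Theta$ or at all its points.*

*Proof.* Set $K=n$ in Theorem 4. Then $E=\log n+n/s^2$ for $d=1$, and $E\le\log n+1$ for $d\ge2$. ∎

The construction also shows that Theorem 3 has the right order for every $d$. If $K/s\ge(n\log K)^{d/2}$ in Theorem 4(ii), the right side of (6) is $O(K)$, while $r_T=K$.

The same holds within the class of dephased circuits. Dephasing the grouped family at $\epsilon=1/10$ replaces $\cos x_j$ by $\tfrac45\cos x_j$, whose range still contains $I$. The proof of Theorem 4(ii) used only independence of the outcomes and values of $u$ in $I^d$, so it applies unchanged.

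## 5 Distant parameters with nearly equal distances

The obstruction also appears at finite displacements. Let $\Sigma_{\theta,x}$ be the covariance of the single-shot feature vector. Then
$$\operatorname{err}(\theta,x)=\operatorname{Tr}(M\Sigma_{\theta,x})^{1/2}$$
is its root-mean-square error in the kernel metric. Averaging $N$ shots divides this error by $\sqrt N$.

**Proposition 8 (Distant near-collisions).** *Consider the ideal grouped family with $d=1$ and $K=n$. For every design with $1\le s\le\sqrt{cn}$ appended coordinates, there are $\theta,\eta\in\Theta$ that differ by $\pi/6$ in at least $n/2$ coordinates and satisfy, for all $x,x'\in D$,*
$$\Bigl|\sqrt{\mathcal D_\theta(x,x')}-\sqrt{\mathcal D_\eta(x,x')}\Bigr|\le4e^{-cn/s^2}\max_{\vartheta\in\{\theta,\eta\},\ y\in\{x,x'\}}\operatorname{err}(\vartheta,y).$$

*Proof.* Completing the square in the appended coordinates gives $M=(M_0\oplus0)+A^TA$, where $M_0\succ0$ acts on the local means and $A$ has $s$ rows. With $\tilde g_\theta=AF_\theta$,
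$$\mathcal D_\theta(x,x')=a^TM_0a\,(u-u')^2+\|\tilde g_\theta(x)-\tilde g_\theta(x')\|^2 .\tag{12}$$

Take $\Gamma$ from Lemma 2 with $\beta=8$ and $p=\lceil cn/s^2\rceil\le2cn/s^2$. The continuous map
$$\theta\mapsto\bigl(a^TM_0a,\ \tilde g_\theta|_\Gamma\bigr)$$
has $k=1+s|\Gamma|$ components, and $k\le n/2$ when $c$ is small.

The $k$-skeleton of the cube $\Theta$ is $(k-1)$-connected, and central reflection acts freely on it. It therefore receives an equivariant map from the sphere $S^k$ [15, Sec. 5.3]. By the Borsuk–Ulam theorem, two opposite points $\theta,\eta$ of the skeleton have the same image in $\mathbb R^k$. At least $n-k$ of their coordinates are opposite endpoints of $[\pi/6,\pi/3]$.

Each component of $\tilde g_\theta-\tilde g_\eta$ vanishes on $\Gamma$. Apply (5) and Lemma 2 to it, with $\phi_0$ equal to its value at $x$. The single-shot variances of the components of $\tilde g$ sum to $\operatorname{Tr}(A^TA\Sigma)\le\operatorname{Tr}(M\Sigma)$. Hence
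$$\|\tilde g_\theta(x)-\tilde g_\eta(x)\|\le e^{-p}\bigl[\operatorname{err}(\theta,x)+\operatorname{err}(\eta,x)\bigr].$$
The first term of (12) is the same at $\theta$ and $\eta$. The triangle inequality finishes the proof. ∎

At $x=0$, at least $n/2$ local means of these two points differ by $(\sqrt3-1)/2$. By Hoeffding's inequality, a single raw outcome string distinguishes them with error $e^{-\Omega(n)}$. The loss occurs when the outcomes are reduced to feature distances.

## 6 An exponential gain from product estimation

At a fixed design, product estimation cannot lower any singular value of $W$ [1, Sec. 7.1]. It need not satisfy (2), so it can escape Theorem 3.

**Theorem 9 (Separation of the estimators).** *Consider the ideal grouped family with $d=1$ and $K=n$ sufficiently large. For every $\theta^*\in\Theta$ there are a design with one appended coordinate and a diagonal metric, and a schedule with $n+1$ pairs and $T=O(n^7)$, such that at $\theta^*$*
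$$\sigma_{\min}(W_{\rm product})\ge1,\qquad\sigma_{\min}(W_{\rm direct})\le e^{-cn}.$$
*With this design, every schedule that resolves all directions at $\theta^*$ by direct estimation uses at least $e^{cn}$ shots.*

*Proof.* Fix $a_q=\sin\theta_q^*$. Let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$, and let $t_1>\dots>t_n$ be the zeros of $P(u)=\mathcal T_n(10u-7)$. They lie in $I$. Append
$$g(f)=2^{n-1}10^n\prod_{q=1}^n\Bigl(\frac{f_q}{a_q}-t_q\Bigr).$$
At $\theta^*$ this coordinate equals $P(u)$. It vanishes at each $t_q$ and equals one at $t_0=4/5$.

Put $\kappa_q=t_qP'(t_q)$. At a zero $y$ of $\mathcal T_n$ we have $|\mathcal T_n'(y)|=n/\sqrt{1-y^2}\in[n,n^2]$. Hence $6n\le|\kappa_q|\le8n^2$. The signs of the $\kappa_q$ alternate, starting with a positive one. Set
$$w_q=\begin{cases}2|\kappa_q|/n^2,&\kappa_q>0,\\ |\kappa_q|/n^2,&\kappa_q<0.\end{cases}$$
Give $f_q$ the metric weight $w_q/a_q^2=O(1)$, and give $g$ the weight one. Then
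$$\sum_q\frac{w_q}{\kappa_q}\ge\frac1{2n},\qquad\sum_q\frac{w_q}{|\kappa_q|}\le\frac2n .\tag{13}$$
In the coordinate $u$, schedule the pair $(t_1,t_n)$ and the pairs $(t_0,t_q)$, $1\le q\le n$, each with batch size $N$.

**Signal.** For a unit direction $v$, put $\xi_q=v_q\cot\theta_q^*$ and $\zeta=\sum_qw_q\xi_q$. Let $\dot g_0$ be the derivative of the appended coordinate at $t_0$. Its derivative at $t_q$ is $\kappa_q\xi_q$. The entries of $Jv$ are therefore
$$2\zeta(t_1-t_n)^2\qquad\text{and}\qquad2\zeta(t_0-t_q)^2+2(\dot g_0-\kappa_q\xi_q).$$

Let $\tau=\|Jv\|_\infty$. Since $t_1-t_n\ge1/8$, we obtain $\zeta=O(\tau)$, and then $\kappa_q\xi_q=\dot g_0+O(\tau)$. Substituting this in the definition of $\zeta$ and using (13) gives $\dot g_0=O(n\tau)$. Hence every $\xi_q$ is $O(\tau)$. As $\cot\theta_q^*\ge1/\sqrt3$, it follows that
$$\|Jv\|\ge c/\sqrt n .$$

**Noise.** The local sample means are independent and have variance at most $1/N$. At $u\in I$, put $y=10u-7$ and $h=20/\sqrt N$. The product estimator $\hat g$ satisfies
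$$\operatorname{Var}\hat g\le(2^{n-1}10^n)^2\prod_q\Bigl[(u-t_q)^2+\frac4N\Bigr]-P(u)^2=|\mathcal T_n(y+ih)|^2-\mathcal T_n(y)^2 .$$
The right side is a polynomial in $h^2$ with nonnegative coefficients and no constant term. Markov's inequality for polynomials gives $|\mathcal T_n^{(k)}|\le n^{2k}$ on $[-1,1]$. By Taylor expansion, the right side is at most $e^2$ when $h=n^{-2}$. It is therefore at most $e^2n^4h^2$ for $h\le n^{-2}$.

For $N\ge400n^4$ we conclude that $\operatorname{Tr}(MS_i)=O(n^4/N)$. The scheduled squared distances are $O(n)$. By (1),
$$\nu_i\le2\mathcal D_{\theta^*}\operatorname{Tr}(MS_i)+\operatorname{Tr}(MS_i)^2=O(n^5/N).$$
Thus $\sigma_{\min}(W_{\rm product})^2\ge cN/n^6$. Taking $N=\lceil Cn^6\rceil$ gives the first inequality with $T=O(n^7)$.

**Direct estimation.** We have $\varrho\le2$. Theorem 3, with $p$ a small multiple of $n$, gives $\sigma_{\min}(W_{\rm direct})\le2e^4\sqrt T\,e^{-\Omega(n)}$ for every schedule. Both remaining claims follow. ∎

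## 7 Limits and implications

Theorem 4 fixes the logarithm of the shot cost up to a constant factor. It does not identify that constant or the best polynomial exponent. The constants in the construction are large, and the results are not numerical predictions for four qubits. The exponential cost at $K=n$ is specific to one input. With $d\ge2$ inputs, the lower bound becomes superpolynomial when $K/s$ grows faster than $(n\log K)^{d/2}$.

Gaussian growth is a real restriction. Repeating a noiseless data gate $n$ times on one qubit produces the feature $-\sin\theta\cos nx$, which violates (4) for constant $\beta$ and polynomial $B$. We also make no claim about nondiagonal observables in the noiseless grouped family.

Theorem 9 relies on independent outcomes and on a design tuned to $\theta^*$. We do not know whether, with one input, a single design with boundedly many appended coordinates makes product estimation polynomial on all of $\Theta$. None of the results concerns prediction accuracy.

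## 8 Conclusion

The number of coordinates that restores rank can be far below the number that makes the restored directions measurable. In the one-input grouped family with direct estimation, one appended observable makes the kernel injective on the parameter box. No choice of that observable, the metric or the schedule avoids exponential cost, and polynomial cost begins at order $\sqrt{n/\log n}$ appended observables. A second input with balanced groups removes this obstruction on the whole box, and product estimation removes it at any prescribed point.

## References

[1] H. K. Park, J. Jeong, J. Shim and H. Yoon. Readout dependent parameter identifiability of quantum kernels. arXiv:2610.29186 (2026).

[2] H.-Y. Huang et al. Power of data in quantum machine learning. *Nature Communications* 12, 2631 (2021).

[3] S. Thanasilp, S. Wang, M. Cerezo and Z. Holmes. Exponential concentration in quantum kernel methods. arXiv:2208.11060.

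[4] F. Hu et al. Tackling sampling noise in physical systems for machine learning applications: fundamental limits and eigentasks. *Physical Review X* 13, 041020 (2023).

[5] P. Sulimov and C. Lehmann. Shot noise can decide capacity comparisons of quantum models. arXiv:2609.14424 (2026).

[6] Z. Zhang, Z. Jia, X. Li and Y. Dong. A theory of finite-noise optima and generalization in quantum machine learning. arXiv:2608.24229 (2026).

[7] M. Schuld, R. Sweke and J. J. Meyer. Effect of data encoding on the expressive power of variational quantum-machine-learning models. *Physical Review A* 103, 032430 (2021).

[8] M. Poppel et al. Architecture shape governs QNN trainability: Jacobian null space growth and parameter efficiency. arXiv:2605.05942 (2026).

[9] A. Barthe and A. Pérez-Salinas. Gradients and frequency profiles of quantum re-uploading models. arXiv:2311.10822.

[10] R. K. Vinayak, W. Kong, G. Valiant and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML (2019); arXiv:1902.04553.

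[11] R. Demkowicz-Dobrzański, J. Kołodyński and M. Guţă. The elusive Heisenberg limit in quantum-enhanced metrology. *Nature Communications* 3, 1063 (2012).

[12] A. De, R. O'Donnell and R. A. Servedio. Optimal mean-based algorithms for trace reconstruction. STOC (2017). F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. STOC (2017).

[13] T. Sauer, J. A. Yorke and M. Casdagli. Embedology. *Journal of Statistical Physics* 65, 579–616 (1991).

[14] R. A. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica* 63, 469–478 (1989).

[15] J. Matoušek. *Using the Borsuk–Ulam Theorem.* Springer (2003).
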